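# The Coherence Threshold for Nonrigid Motion in Two-Frame Random-Dot Displays

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coherent motion can be seen when only a small fraction of the dots in a display take part in it. We ask how small this fraction can be when the velocity field is unknown and nonrigid. Each of two frames contains about $n$ random dots. About $k$ of them follow a field whose smoothness cost, in the sense of the motion coherence theory, and whose compression of area are bounded. These dots are jittered by at most $\varepsilon\le n^{-1/2}$.

For a smoothing operator of finite order $m\ge2$, we prove that the worst-case threshold for $k/n$ is $\max\{n^{-(m-1)/(m+1)},\varepsilon^{1-1/m}\}$, up to constant factors. Below it, no observer can tell the display from noise, or leftward from rightward motion. Above it, a polynomial-time algorithm recovers the field over most of the display. Individual correspondences have their own threshold, $k\asymp\max\{n^{2/(m+1)},n^2\varepsilon^2\}$, which can be much higher. For the Gaussian operator without jitter, when eightfold compression is allowed, the threshold is sharp: $k\sim\frac92(\log n/\log\log n)^2$. It is attained by exhaustive search with the motion coherence cost function.

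## 1 Introduction

When a few dots move together among many that are replaced at random, an observer can still see their motion. No single dot reveals it, since a dot in the first frame could be paired with any dot in the second. The motion is visible because the true pairs agree with one another. The smallest fraction of moving dots for which this agreement can be detected is called the coherence threshold.

The motion coherence theory of Yuille and Grzywacz [1] gives agreement a precise meaning: the displacements should be samples of a smooth velocity field. The same principle underlies standard methods for nonrigid point matching [2, 3]. A flexible field, however, can also fit accidental pairs. The analysis in [1] does not determine when smoothness separates true pairs from accidental ones, or how this depends on the smoothing operator. It also raises the possibility that a field is seen in dense displays although no exact correspondence is found.

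Existing ideal-observer theories do not settle these questions. Barlow and Tripathy [4] and Lu and Yuille [5] derive ideal observers for translation. Lu and Yuille also give evidence that humans use a generic assumption of slow and smooth motion. Mathematical work on matching has treated points that are perturbed in place [6, 8] or related by an unknown linear map [7, 9].

In this paper we find the threshold for an unknown nonrigid field. We do so up to constant factors for every finite order $m\ge2$, which is the range of orders for which the theory is well posed [1]. For the Gaussian operator without jitter we find the exact constant. In each case the lower bound applies to every observer, whatever its computing power.

The paper is arranged as follows. Section 2 defines the display and states the threshold for operators of finite order. Section 3 gives examples and relates the result to earlier theories. Section 4 treats the correspondence problem, and section 5 the Gaussian interaction. Section 6 discusses the results. The longer proofs are in the appendices.

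## 2 The Model

The display is the square $\Omega=[0,1)^2$. A dot that leaves by one side returns by the opposite side, so displacements are observed modulo 1.

The *signal dots* of the first frame form a Poisson process of intensity $k$. A signal dot at $x$ reappears at $x+v(x)$, plus an independent jitter that is uniform on the disc of radius $\varepsilon\ge0$. Its two positions form a *true pair*. Each frame also receives an independent Poisson process of *noise dots* of intensity $n-k$. The *coherence* is $\theta=k/n$.

The observer sees only the two unlabeled sets of dots, $X$ and $Y$. We write $P_v$ for their law and $Q$ for their law when $k=0$. A *mixture* is an average of $P_v$ over a distribution of fields.

The smoothness cost of [1] is

$$S(v)=\int_{\mathbb R^2}\sum_{i\ge0}c_i(D^iv)^2=\frac1{(2\pi)^2}\int\sum_{i\ge0}c_i|\omega|^{2i}\,|\hat v(\omega)|^2\,d\omega, \tag{1}$$

where $c_0>0$ and $c_i\ge0$. Fix $\Lambda>0$ and $J\ge1$. The class $\mathcal V$ consists of the fields for which

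$$S(v)\le\Lambda,\qquad \big|\{x\in\Omega: x+v(x)\in A \bmod 1\}\big|\le J|A|\quad\text{for all measurable }A\subset\Omega. \tag{2}$$

The second condition limits compression. Without it, a whole region could collapse to one point. The case $J=1$ is that of area-preserving motion, for which each frame by itself is pure noise.

Constants may depend on the operator, on $\Lambda$ and $J$, and on the tolerance $\eta$ below. They never depend on $n$, $k$, $\varepsilon$ or $v$. The letter $C$ denotes a constant that may change from line to line.

### 2.1 The Threshold for Operators of Finite Order

The operator has *order* $m$ if $c_m>0$ and $c_i=0$ for $i>m$. Then $S$ is equivalent to the squared Sobolev norm of $H^m(\mathbb R^2)$. Define

$$\delta=\max\{\varepsilon,\;n^{-m/(m+1)}\},\qquad \theta_*=\delta^{1-1/m}. \tag{3}$$

**THEOREM 1.** *Let the operator have order $m\ge2$. There is $\tau_0>0$ with the following property. For each $\eta>0$ there are constants $\kappa,\Gamma>0$ such that (a) and (b) hold whenever $\delta$ is small enough.*

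*(a) Let $\theta\le\kappa\theta_*$, and let $\tau$ be a vector with $|\tau|\le\tau_0$. There is a mixture over area-preserving fields in $\mathcal V$, all satisfying $|v-\tau|\le\eta$ on $\Omega$, whose total variation distance from $Q$ is at most $\eta$.*

*(b) Suppose that $\varepsilon\le n^{-1/2}$ or that $J=1$. There is an algorithm, with running time polynomial in $n$ and the number of dots, that behaves as follows with probability at least $1-\eta$. Under $Q$ it reports no motion. Under $P_v$, for any $v\in\mathcal V$ and $\theta\ge\Gamma\theta_*$, it reports motion and returns a field that is within $\Gamma\delta$ of $v$, modulo 1, on a set of area at least $1-\eta$.*

*Proof.* Part (a) is proved in appendix A and part (b) in appendix B. The algorithm is given $n$, $\varepsilon$, $\eta$ and the class $\mathcal V$, and time is counted in real arithmetic operations.

The exponent has a simple interpretation. On a cell of side $h=\delta^{1/m}$, a field of the class is typically polynomial to accuracy $\delta$. The cell holds about $kh^2$ true pairs. About $(nh\delta)^2$ false pairs fit a given field there, and this number fluctuates by $nh\delta$. The signal matches the fluctuation when $\theta=\delta/h=\theta_*$.

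Applying (a) to $\tau$ and $-\tau$ gives a corollary.

**COROLLARY.** *Let $\eta<\tau_0$, let $\delta$ be small, and let $\theta\le\kappa\theta_*$. There are two ensembles of fields in $\mathcal V$, one moving everywhere to the left and the other everywhere to the right, that no observer can discriminate with success probability above $1/2+\eta$.*

Thus a constant factor in coherence separates ignorance of the direction of motion from recovery of the field to accuracy of order $\delta$.

## 3 Examples and Earlier Theories

### 3.1 The Thin Plate and the Effect of Dot Density

The order $m=2$ corresponds to the thin plate used in [2]. Without jitter, on the order of $n^{2/3}$ signal dots are necessary and sufficient. For $m=3$ the number is $n^{1/2}$.

When $\varepsilon\ge n^{-m/(m+1)}$, the threshold is $\varepsilon^{1-1/m}$ and does not depend on dot density. Barlow and Tripathy [4] found such an approximate invariance for translation, both in theory and in human observers. Theorem 1 shows that it extends to nonrigid motion. The order of the operator then appears in the dependence on jitter. For the thin plate, the threshold is proportional to $\sqrt\varepsilon$.

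### 3.2 Relations with Theories of Detection and Matching

The closest mathematical work is that of Arias-Castro, Donoho, Huo and Tovey [10, 11]. They count the independent random points that a smooth curve or surface can pass through, and they detect filaments in clutter. Treating the $n^2$ possible pairs as independent points in four dimensions suggests the exponent $2/(m+1)$ by their type of count. Our use of finite nets follows the same tradition.

That count does not give Theorem 1. The pairs are formed from only about $2n$ dots and are dependent. Moreover, the presence of large accidental matchings defeats only one particular test, while part (a) must exclude every test.

For this we use a truncated second moment of the likelihood ratio. Its expansion in cycles is familiar from the broken-sample problem [12]. We combine it with local nondeterminism of Gaussian fields [13], and with a discrete form of Yorke's observation [14] that a small Lipschitz constant forbids short periodic orbits. The main difficulty occurs at small jitter, where tight clusters of signal dots are very informative. Lemma A2 shows that the uncertainty in the velocity gradient at these clusters compensates for them.

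## 4 The Correspondence Problem

We now ask when the true pairs themselves can be identified.

**THEOREM 2.** *Let the operator have order $m\ge2$ and let $\varepsilon\le n^{-1/2}$. For each $\eta>0$ there are $\kappa,\Gamma>0$ such that the following hold for large $n$.*

*(a) If $k\le\kappa n^2\delta^2$, then for every rule that lists at most $2k$ pairs there is a field in $\mathcal V$ for which the expected number of true pairs listed is at most $\eta k$.*

*(b) If $k\ge\Gamma n^2\delta^2$, then for every field in $\mathcal V$, with probability at least $1-\eta$, a polynomial-time algorithm lists at least $(1-\eta)k$ true pairs and at most $\eta k$ false pairs.*

*Proof.* Part (b) is proved in appendix B.

For (a), suppose first that $\delta=\varepsilon$, and take $v=0$. Given the frames, the probability that a matching is the true one is proportional to the product, over its pairs, of $kp(x,y)/(n-k)^2$. Here $p\le1/(\pi\varepsilon^2)$ is the density of $y$ given $x$. Since $k\le\kappa n\le n/2$, each factor is at most $4\kappa/\pi$. Comparing a matching with the same matching minus one pair shows that each pair is true with posterior probability at most $4\kappa/\pi$. This gives the claim.

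Suppose next that $\delta>\varepsilon$, so that $n^2\delta^2=n\theta_*$. Fix $N\ge4/\eta$ distinct small vectors $\tau_1,\dots,\tau_N$. Choose $\eta'\le\eta/4$ so that the discs of radius $2\eta'$ about them are disjoint, and apply Theorem 1(a) with tolerance $\eta'$.

Under $Q$, one of these discs contains the displacements of at most $2k/N$ listed pairs on average. Under the corresponding mixture this average is at most $2k/N+2k\eta'\le\eta k$. Under that mixture, every true pair has its displacement in the disc. ∎

Theorems 1 and 2 give a range in which the field is recovered although almost none of the correspondences can be:

$$\varepsilon^{1-1/m}\ll\theta\ll n\varepsilon^2\le1. \tag{4}$$

The separation between field and correspondence contemplated in [1] is therefore unavoidable in this range, even for an ideal observer.

### 4.1 The Comparison with the Motion Coherence Cost Function

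Let $\varepsilon=0$. For a matching $M$, that is, a set of disjoint pairs, define

$$E(M)=\min\{S(v): y=x+v(x)\bmod 1\ \text{ for all }(x,y)\in M\}. \tag{5}$$

For given displacements $d_i$, the minimum is $\sum_{i,j}(G^{-1})_{ij}\,d_i\cdot d_j$, where $G$ is the matrix of the Green function. This is the long-range cost function of [1, equation (24)], divided by $\lambda$, in the limit $\lambda\to0$.

The *coherence test of size $j$* reports motion if some matching of $j$ pairs has $E(M)\le\Lambda$. It always does so when there are at least $j$ true pairs.

For order $m\ge2$, the fields with $S\le\Lambda$ have a uniform $\delta$-net on $\Omega$ of size $\exp(C\delta^{-2/m})$ [15]. The probability of a false alarm is therefore at most

$$\exp(C\delta^{-2/m})\,(\pi n^2\delta^2)^j/j!.$$

Here $\delta^{-2/m}=n^2\delta^2=n^{2/(m+1)}$. The bound tends to zero when $j$ is a large multiple of $n^{2/(m+1)}$. By Theorem 1(a), the coherence test is thus optimal up to a constant factor.

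## 5 The Gaussian Interaction

The operator chosen in [1] has $c_i=\sigma^{2i}/(i!\,2^i)$, and its Green function is a Gaussian of width $\sigma$. For this operator the coherence test is optimal even in the constant. Put $\ell=\log n/\log\log n$.

**THEOREM 3.** *Take the Gaussian operator, with $\sigma$, $\Lambda$ and $J\ge8$ fixed. Let $\varepsilon=0$ and $k=\beta\ell^2$ with $\beta>0$ fixed, and let $n\to\infty$.*

*(a) If $\beta<9/2$, some mixture over $\mathcal V$ has total variation distance $o(1)$ from $Q$. Every rule that lists at most $2k$ pairs finds, for some field in $\mathcal V$, only $o(k)$ true pairs on average.*

*(b) If $9/2<\beta'<\beta$, both error probabilities of the coherence test of size $\lceil\beta'\ell^2\rceil$ tend to zero. Moreover, with probability tending to one, every largest matching that is interpolated by a field in $\mathcal V$ differs from the true matching in $o(k)$ pairs. These statements are uniform over $v\in\mathcal V$.*

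*Proof.* See appendix C.

The constant $9/2$ does not depend on $\sigma$ or $\Lambda$. The order of magnitude of the covering numbers behind (b) is due to Kühn [16]. We need their leading constant, and we need it also when the field is prescribed on an arbitrary subset of the signal dots.

## 6 Discussion

Smoothness alone is enough to extract nonrigid motion from a display in which nearly every dot is noise. The form of the operator determines how much signal is needed. Without jitter, a finite order $m$ requires $n^{2/(m+1)}$ signal dots, while the Gaussian requires only about $(\log n/\log\log n)^2$.

These are asymptotic limits for an ideal observer facing the worst field in a class. They are not claims about human performance, although they suggest measuring how human thresholds depend on jitter. The convergence in Theorem 3 is slow.

Several questions remain. The constants in Theorems 1 and 2 are not sharp, and the polynomial running time has a large degree. Theorem 1(b) does not cover compressible fields when the jitter exceeds the dot spacing. Finally, the search in Theorem 3 is exhaustive. The Gaussian cost dominates each of its truncations, so Theorem 2 gives a polynomial algorithm when $\varepsilon=0$ and $k\ge n^s$, for any fixed $s>0$. We do not know whether the Gaussian threshold itself can be reached in polynomial time.

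## Appendix A

We prove Theorem 1(a). It suffices to treat $\tau=0$, using periodic fields whose $H^m$ and supremum norms are as small as we please. Indeed, adding $\tau$ translates the second frame, which preserves $Q$. Multiplying by a fixed cutoff equal to 1 on $\Omega$ then gives a field with $S\le\Lambda$, provided $\tau_0$ is small.

Put $h=\delta^{1/m}$, so that $\theta\le\kappa\delta/h$. There are two cases.

- *Large jitter:* $\varepsilon=\delta$.
- *Small jitter:* $\varepsilon<\delta$. Then $n\delta h=1$, so $k\le\kappa h^{-2}$ and $\theta\le n^{-1/3}$.

We fix a small $\eta'>0$ and choose constants $l_0,\gamma,a_0,\kappa$, in that order. The constants $C$ do not depend on $\kappa\le1$. Distances are measured on the torus, and $o(1)$ refers to $\delta\to0$.

**The random field.** Define

$$a(r)=a_0\,\delta\min\{(r/h)^{m-0.1},\,(r/h)^{m+0.1}\}.$$

Let $w$ be the centered Gaussian field whose Cameron–Martin space consists of the periodic, mean-zero, divergence-free fields $b$ with

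$$\|b\|^2=\sum_{\omega\in2\pi\mathbb Z^2\setminus0}|\omega|^2\,a(1/|\omega|)^{-2}\,|\hat b(\omega)|^2<\infty. \tag{A1}$$

Each derivative of $w$ of order at most $m$ has pointwise variance at most $\sum_\omega|\omega|^{2m-2}a(1/|\omega|)^2$. Summing over dyadic annuli and using $\delta=h^m$ bounds this by $C_ma_0^2$. Hence $\mathbb E\|w\|_{W^{m,2m}}\le C_ma_0$. This Sobolev norm controls the $C^1$ norm.

When that norm is small, define a map $f_w$ and a field $v_w$ by the midpoint rule

$$x=z-\tfrac12w(z),\qquad f_w(x)=z+\tfrac12w(z),\qquad v_w(x)=w(z). \tag{A2}$$

We call $z$ the *midpoint* of $x$. Since $w$ is divergence free, the diffeomorphisms $z\mapsto z\pm w(z)/2$ have the same Jacobian, $1+\frac14\det\nabla w\in[\frac12,2]$. So $f_w$ preserves area.

By the chain rule, a derivative of $v_w$ of order at most $m$ is a sum of products of at most $m$ derivatives of $w$, with bounded coefficients. Hölder's inequality therefore controls $\|v_w\|_{H^m}$. Given a small $\gamma$, we can thus choose $a_0$ so that the following event $F$ has probability at least $1-\eta'$: the construction (A2) is valid, and the $H^m$ and $C^1$ norms of $v_w$ are at most $\gamma$.

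For large jitter, the mixture is over $v_w$, conditioned on $F$.

**A modification for small jitter.** Divide the torus into squares of side $1/\lceil n^2\rceil$. Call a point *central* if it is at least $n^{-4}$ from the edges of its square. For each square choose an independent vector, uniform on the disc of radius $\varepsilon_1=n^{-C_0}$.

There is an area-preserving diffeomorphism $e$ that translates the central part of each square by its vector. To obtain it, cut off the stream function of the translation near the edges and take the time-one flow. If $C_0=C_0(m)$ is large, then $\varepsilon_1\le\delta$ and $\|e-\mathrm{id}\|_{C^m}=o(1)$. For small jitter, the mixture is over the maps $e\circ f_w$, again conditioned on $F$.

With probability $1-o(1)$, the images of the signal dots under $f_w$ are central and lie in different squares. On this event, $e$ gives them independent jitters of radius $\varepsilon_1$. At a cost of $o(1)$ in total variation, we may therefore use $f_w$ with this extra jitter.

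In both cases, let $\psi$ be the density of the difference of two independent total jitters. It is supported in the disc of radius $4\delta$ and satisfies $\psi\le1/(\pi\varepsilon^2)$. For small jitter it also satisfies $\psi\le n^{2C_0}$. Put $l_0=\lceil4C_0\rceil$ and require $\gamma\le1/(4l_0)$.

**Conditional variances.** Consider distinct points $z_1,\dots,z_j$ in a given order. Let $r_1=1$, and let $r_i$ be the distance from $z_i$ to the nearest earlier point. Let $\sigma_i^2$ be the least eigenvalue of the covariance of $w(z_i)$ given the values at the earlier points.

**LEMMA A1.** *We have $\sigma_i\ge a(r_i)/C$. If $|z_{i+1}-z_i|\le r_i/3$, then also*

$$\sigma_{i+1}\ge |z_{i+1}-z_i|\,\frac{a(r_i)}{Cr_i}.$$

*Proof.* Let $u$ be a unit vector. If a field $b$ in the space (A1) vanishes at the conditioning points, then the conditional variance of $u\cdot w(z)$ is at least $(u\cdot b(z))^2/\|b\|^2$.

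Take a smooth, divergence-free field supported in the open disc of radius $1/2$, and rescale its argument by $r\le1$. The result satisfies $\sum|\omega|^{2+2s}|\hat b|^2\le Cr^{-2s}$ for $s=m\pm0.1$. Hence $\|b\|\le C/a(r)$.

For the first claim, center such a field at $z_i$, with $r=r_i$ and with value $u$ at the center. For the second, choose it equal to $A(z-z_i)/r_i$ on the disc of radius $r_i/3$ about $z_i$. Here $A$ is a traceless matrix of norm at most 2 that sends the direction of $z_{i+1}-z_i$ to $u$. Both fields are obtained by cutting off a stream function. ∎

**Regular sets.** Let $\varphi(s)=\min\{s^{-1.8},s^{-2.2}\}$, which is integrable as a radial function on the plane. For a rooted tree $T$ on a finite set of points, put

$$\Phi(T)=\varphi(1/h)\prod_{\{z,z'\}\text{ an edge of }T}\varphi(|z-z'|/h).$$

There are $j^{j-1}$ rooted trees on $j$ labeled points. Integrating from the leaves gives

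$$\frac1{j!}\int\sum_T\Phi(T)\,dz_1\cdots dz_j\le h^{0.2}(Ch^2)^j. \tag{A3}$$

For large jitter, call every finite set *regular*. For small jitter, call a set regular if

1. its points are more than $32l_0\delta$ apart, and
2. $\Phi(T)\le C_1^{\,j}$ for every $j$ and every rooted tree on $j$ of its points.

Subsets of regular sets are regular.

Given $w\in F$, the midpoints of the signal dots form a Poisson process of intensity at most $2k$. For small jitter, condition 1 fails with probability at most $Ck^2\delta^2\le C\kappa^2h^{2m-4}\le C\kappa^2$. By (A3) and Markov's inequality, condition 2 fails with probability at most $h^{0.2}\sum_{j\ge1}(Ckh^2/C_1)^j$. This is $o(1)$ when $C_1$ is large. So the midpoints are regular with probability at least $1-C\kappa^2-o(1)$.

An ordering of a set defines a rooted tree, in which each point is joined to its nearest predecessor. For this tree, $\Phi(T)=\prod_i\varphi(r_i/h)$.

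**LEMMA A2.** *Every regular set of $j$ points has an ordering whose tree satisfies*

$$\prod_{i=1}^j\max(\sigma_i,\varepsilon)^{-2}\le(C/\delta^2)^j\,\Phi(T). \tag{A4}$$

*Proof.* For large jitter any ordering will do, by Lemma A1 and the inequality $\min\{1,s^{-2(m-0.1)}\}\le\varphi(s)$.

For small jitter, call a point *crowded* if another point lies within distance $h$ of it. Choose a maximal family of crowded points with mutual distances at least $4h$, and call them *leaders*. Give each leader a *partner* within distance $h$. List the leaders first, each followed immediately by its partner. Then list the other crowded points, and then all remaining points.

Put $u_i=\log(r_i/h)$. Let $U_+$ and $U_-$ be the sums of the positive and negative parts of the $u_i$, and let $U_L$ be the sum of $u_i$ over the leaders. Leaders have $r_i\ge3h$, so $0\le U_L\le U_+$. All other crowded points have $r_i\le4h$. Points that are not crowded have $r_i>h$.

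The crowded points form an initial subtree. Condition 2 for this subtree gives

$$1.8\,U_-\le2.2\,U_L+Cj. \tag{A5}$$

Use the second bound of Lemma A1 for the partners and the first bound for all other points. This yields

$$\sum_i\log(\sigma_i/\delta)\ge(m-0.1)U_+-(m+0.1)U_-+(m-1.1)U_L-Cj.$$

Subtract $-\frac12\log\Phi(T)=1.1U_+-0.9U_-$ from the right side. By (A5) and $U_+\ge U_L$, what remains is

$$(m-1.2)U_++(m-1.1)U_L-(m-0.8)U_--Cj\ \ge\ \frac{7m-11.9}{9}\,U_L-Cj\ \ge\ -Cj.$$

This proves (A4). ∎

**The second moment.** Let $p_w(x,y)$ be the density of the second position of a signal dot given its first. It integrates to 1 in each variable, because $f_w$ preserves area. Put $n'=n(1-\theta)^2$.

Restrict the law of the display to the event that the signal midpoints are regular. Its density with respect to $Q$ is then

$$L_w=e^k(1-\theta)^{|X|+|Y|}\sum_M\ \prod_{(x,y)\in M}\frac{\theta\,p_w(x,y)}{n'},$$

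where $M$ runs over the matchings whose first-frame dots have regular midpoints.

We evaluate $\mathbb E_QL_wL_{w'}$ for $w,w'\in F$. The factor $(1-\theta)^{2|X|+2|Y|}$ changes both intensities from $n$ to $n'$ and contributes $e^{2n'-2n}$. The union of two matchings consists of alternating paths and cycles, where a common pair counts as a cycle. By the Mecke formula [17], each vertex is integrated against $n'$ times Lebesgue measure.

We obtain an upper bound by requiring regularity only of the dots on cycles, and only with respect to $w$. A path with $s$ edges then contributes $n'\theta^s$, and there are two types of path for each $s\ge1$. Together the paths contribute

$$\exp\Big(2n'\sum_{s\ge1}\theta^s\Big)=e^{2n\theta(1-\theta)}.$$

This exactly cancels $e^{2k+2n'-2n}$. Integrating out the second-frame dots on the cycles leaves

$$\mathbb E_QL_wL_{w'}\le\sum_{j\ge0}\frac{\theta^{2j}}{j!}\sum_{\pi}\int_{\rm reg}\prod_{i=1}^jH(x_i,x_{\pi(i)})\,dx. \tag{A6}$$

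Here $\pi$ runs over the permutations of $j$ objects, and $H(x,x')=\psi(f_w(x)-f_{w'}(x'))$. The kernel $H$ integrates to 1 in each variable. Hence its integral around any one cycle is at most $\sup\psi$.

For large jitter, the cycles of $\pi$ of length at least 2 therefore contribute a factor of at most

$$\exp\Big(\sum_{l\ge2}\frac{\theta^{2l}}{l\pi\delta^2}\Big)\le\exp(\kappa^4\delta^{2-4/m})\le e^{\kappa^4}.$$

For small jitter, the cycles longer than $l_0$ contribute at most $\exp(n^{2C_0}\sum_{l>l_0}\theta^{2l})=1+o(1)$.

For small jitter, cycles of length $2\le l\le l_0$ do not occur at all. To see this, suppose that $H(x_i,x_{i+1})>0$ around such a cycle. Modulo 1, its steps are

$$d_i=x_{i+1}-x_i=v_w(x_i)-v_{w'}(x_{i+1})+e_i,\qquad|e_i|\le4\delta.$$

Their sum is an integer vector of length less than 1, so it is zero. With $d=\max|d_i|$, consecutive steps differ by at most $2\gamma d+8\delta$. Since the steps have mean zero, $d\le l_0(2\gamma d+8\delta)$, and hence $d\le16l_0\delta$. The corresponding midpoints violate condition 1.

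It remains to bound the contribution of the fixed points of $\pi$. Fix $w'\in F$ and change variables from the $x_i$ to their midpoints. We get

$$\mathbb E_w1_F\int_{\rm reg}\prod_iH(x_i,x_i)\,dx\le2^j\int_{\rm reg}\mathbb E_w\prod_i\psi\big(w(z_i)-v_{w'}(z_i-\tfrac12w(z_i))\big)\,dz.$$

As a function of $w(z_i)\in\mathbb R^2$, the $i$th factor is bounded by $1/(\pi\varepsilon^2)$ and has integral at most 2. Its conditional expectation given the earlier values is therefore at most $C\max(\sigma_i,\varepsilon)^{-2}$, for any ordering of the points. By (A4) and (A3), the fixed points contribute on average at most

$$1+h^{0.2}\sum_{j\ge1}(C\theta^2h^2/\delta^2)^j\le1+h^{0.2}\sum_{j\ge1}(C\kappa^2)^j=1+o(1)$$

when $\kappa$ is small.

Now put $L=\mathbb E_w[1_FL_w]$. We have shown that

$$\mathbb E_QL\ge1-\eta'-C\kappa^2-o(1),\qquad\mathbb E_QL^2\le e^{\kappa^4}+o(1).$$

So $\mathbb E_Q(L-1)^2$ can be made arbitrarily small. The density of the untruncated mixture is at least $L$, and its $L^1$ distance from $L$ is $1-\mathbb E_QL$. Choosing $\eta'$ and then $\kappa$ small completes the proof. ∎

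## Appendix B

We prove Theorems 1(b) and 2(b). It suffices to obtain them with a fixed multiple of $\eta$ in place of $\eta$. Put

$$h=\delta^{1/m},\qquad t=\log(1/\delta),\qquad\nu=n\delta h\ge1.$$

Divide $\Omega$ into equal square *windows* $W$, of side between $h\sqrt t$ and $2h\sqrt t$. If $\theta\ge\Gamma\theta_*$, then

$$k|W|\ge\Gamma\nu t. \tag{B1}$$

This size gives each window enough signal to overcome polynomially many competing fields. The next lemma shows that polynomially many are enough.

**LEMMA B1.** *For each window one can construct, in time $\delta^{-C}$, a list of at most $\delta^{-C}$ candidate fields, constant on the pixels of a grid of mesh about $\delta^2$, with the following property. For every $v\in\mathcal V$, apart from windows of total area at most $\eta$, each window has a candidate $g$ with $\int_W|g-v|^2\le C\delta^2|W|$.*

*Proof.* By Markov's inequality, $\int_W|\nabla^mv|^2\le C|W|$ outside windows of total area $\eta$. Rescale one of the remaining windows to the unit square, and consider one component of $v$.

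By the Poincaré inequality, this component is a polynomial of degree less than $m$ plus a remainder of $H^m$ norm at most $C\delta t^{m/2}$. The polynomial has bounded coefficients, since $v$ is bounded. Round these coefficients to multiples of $\delta$.

Extend the remainder to a periodic function on a larger square, with comparable norm. Its real Fourier coefficients $b_i$, ordered by frequency, satisfy $\sum i^mb_i^2\le C\delta^2t^m$. Keep the first $N=\lceil t\rceil$ of them, and round them toward zero to integer multiples $q_i\delta/\sqrt t$. The $L^2$ error is at most $C\delta$, and $\sum_{i\le N}(i/N)^mq_i^2\le CN$.

The number of integer vectors satisfying this inequality is at most

$$e^{CN}\prod_{i\le N}\sum_{q\in\mathbb Z}e^{-(i/N)^mq^2}\le e^{CN}\prod_{i\le N}3(N/i)^{m/2}\le e^{C'N}.$$

They can be enumerated one coordinate at a time. In the original coordinates, the resulting fields have gradient at most $C/\delta$. Freezing them on the pixels therefore adds an error of at most $C\delta$. ∎

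**The algorithm.** Divide the second frame into equal square *bins* $B_b$ of side $\rho\in[R\delta,2R\delta]$, where $R$ is a large constant. Put $\mu=n\rho^2$. For a window $W$ and a candidate $g$, let

$$A_b=\{x\in W: x+g(x)\in B_b \bmod 1\}.$$

Discard the indices $b$ with $|A_b|>18J\rho^2$. Summing over the others, define the score

$$Z(g)=\sum_b\big(X(A_b)-n|A_b|\big)\big(Y(B_b)-\mu\big), \tag{B2}$$

where $X(\cdot)$ and $Y(\cdot)$ count dots.

In each window the algorithm selects a candidate $\hat g$ of largest score. It reports motion if some score exceeds $2C_2\nu t$, with $C_2$ given below. It lists the pairs that lie in the retained sets $A_b\times B_b$ of the selected candidates. Each $A_b$ is a union of rectangles, and $1/\delta\le n$, so the running time is polynomial.

**Fluctuations of the score.** Since $m\ge2$, we have

$$\mu\le C\nu\delta^{1/2},\qquad n|W|\mu\le C\nu^2t.$$

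**LEMMA B2.** *Let $\xi_b,\zeta_b$ be independent variables, with at most $\delta^{-2}$ indices $b$. Let each $\xi_b$ be a centered Poisson variable, and each $\zeta_b$ a centered Poisson variable or a constant. Suppose that their second moments are at most $C\mu$ and that $\sum_b\mathbb E\xi_b^2\,\mathbb E\zeta_b^2\le C\nu^2t$. For every $N$ there is $C'$ such that, for small $\delta$,*

$$\mathbb P\Big(\Big|\sum_b\xi_b\zeta_b\Big|>C'\nu t\Big)\le\delta^N.$$

*Proof.* For a centered Poisson variable of variance at most $s$, Bennett's inequality gives

$$\mathbb P(|\xi|>u)\le2\exp\big(-\tfrac u2\log(1+u/s)\big).$$

Take $s=C\nu\delta^{1/2}$ and $u=M\sqrt\nu$, with $M$ a large constant. If $\sqrt\nu\le\delta^{-1/4}$, the exponent has magnitude at least $Mt/8$. Otherwise its magnitude is at least $\frac14\min(u,u^2/s)\ge\frac14\delta^{-1/4}$.

Thus all the products are bounded by $M^2\nu$, except with probability an arbitrarily high power of $\delta$. Truncate them at this level. By the Cauchy–Schwarz inequality, this changes the mean of the sum by at most $\nu$. Bernstein's inequality, with variance $C\nu^2t$, finishes the proof. ∎

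Fix a candidate. Let $T(g)$ be the number of true pairs in the retained sets $A_b\times B_b$. Let $\xi_b$ and $\zeta_b$ be $X(A_b)$ and $Y(B_b)$ minus their true means, and put

$$U(g)=\sum_b\xi_b\zeta_b-T(g).$$

The two frames are dependent, so we use a standard decoupling argument [18]. Color each noise dot and each true pair red or blue, independently and with equal probabilities. Let $U'$ be the sum of products of the centered counts of red first-frame dots in $A_b$ and blue second-frame dots in $B_b$. Averaging over the colors gives $U(g)/4$.

The red and blue processes are independent, and the second frame has intensity at most $Jn$. So Lemma B2 applies to $U'$. With $s=4C'\nu t$, Jensen's inequality and the Cauchy–Schwarz inequality give

$$\mathbb P(|U|>2s)\le s^{-1}\,\mathbb E(4|U'|-s)_+\le4s^{-1}(\mathbb EU'^2)^{1/2}\delta^{N/2}\le C\delta^{N/2}.$$

Next, we have the identity

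$$Z(g)=T(g)+U(g)+\sum_b\xi_b\big(\mathbb EY(B_b)-\mu\big).$$

The last sum vanishes when $J=1$. When $\varepsilon\le n^{-1/2}$ we have $\mu\le C$, so its coefficients are at most $J\mu\le C\sqrt\mu$, and Lemma B2 applies to it. A union bound now gives a constant $C_2$ such that, with probability $1-o(1)$,

$$|Z(g)-T(g)|\le C_2\nu t\quad\text{for all windows and candidates}. \tag{B3}$$

Under $Q$ we have $T=0$, so no motion is reported.

**The true pairs.** Under $P_v$, the variable $T(g)$ is Poisson with mean $k|W|p(g)$. Here $p(g)$ is the probability that a true pair starting uniformly in $W$ is counted. With probability $1-o(1)$, all these variables are within $C(\sqrt{k|W|t}+t)$ of their means. By (B1) and (B3), if $\Gamma$ is large then

$$\big|Z(g)-k|W|p(g)\big|\le\eta k|W|\quad\text{for all windows and candidates}. \tag{B4}$$

Consider the approximating candidates $g_W$ of Lemma B1. In the windows that have one, a true pair starting at $x$ is counted unless one of the following holds.

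1. $|g_W(x)-v(x)|>\sqrt R\,\delta$. Such points have total area at most $C/R$.
2. $x+v(x)$ is within $2\sqrt R\,\delta$ of the edge of a bin. By (2), such points have total area at most $C/\sqrt R$.
3. $x$ lies in a discarded set $A_b$. By (2), the part of $A_b$ on which $|g_W-v|\le\rho$ has area at most $9J\rho^2$, which is less than half of $A_b$. So the discarded sets have at most twice the area in item 1.

These constants do not depend on $R$. We fix $R$ large, before choosing $C_2$ and $\Gamma$, and obtain $\sum_W|W|p(g_W)\ge1-2\eta$. Then (B4) gives

$$\sum_W|W|\,p(\hat g)\ge1-4\eta. \tag{B5}$$

For small $\eta$, some score is therefore at least $k|W|/2$, and motion is reported. A true pair starting at $x$ can be counted only if $|\hat g(x)-v(x)|\le\sqrt2\rho+\varepsilon$ modulo 1. By (B5), this holds on a set of area at least $1-4\eta$. Theorem 1(b) follows.

**The false pairs.** Under the assumptions of Theorem 2(b), we have $\mu\le C$ and $\theta\ge\Gamma n\delta^2\ge\Gamma\theta_*$. By (B5) and the concentration of $T$, at least $(1-5\eta)k$ true pairs are listed.

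The number of false pairs belonging to a candidate is

$$U(g)+\sum_b\xi_b\,\mathbb EY(B_b)+\sum_b\zeta_b\,n|A_b|+\sum_bn|A_b|\,\mathbb EY(B_b).$$

By the bound on $U$ and Lemma B2, the first three terms are at most $C\nu t$ for all candidates, with probability $1-o(1)$. The last term is at most $J\mu n|W|$. Since $\nu t\le n^2\delta^2|W|$, the total over all windows is at most $Cn^2\delta^2$. This is at most $\eta k$ when $\Gamma$ is large. ∎

## Appendix C

We prove Theorem 3. Put $k_G=\frac92\ell^2$. Under $P_v$ we condition on the number $K$ of true pairs, and we may assume that $K=(1+o(1))k$.

For one component of the field, the Gaussian cost has the orthonormal basis [19]

$$e_\alpha(x)=\frac{e^{-|x|^2/2\sigma^2}}{\sqrt{2\pi\sigma^2}}\;\frac{x^\alpha}{\sigma^{|\alpha|}\sqrt{\alpha!}},\qquad\alpha\in\mathbb N^2.$$

List the indices $\alpha_1,\alpha_2,\dots$ by increasing degree, so that $\sqrt{2l}-2\le|\alpha_l|\le\sqrt{2l}$. Stirling's formula and $\ell\log\ell\sim\log n$ give

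$$\log\alpha_l!=\big(\sqrt{2l}/\ell+o(1)\big)\log n,\quad\text{uniformly for }l=O(\ell^2). \tag{C1}$$

For a set $I=\{x_1,\dots,x_j\}$, let $\Delta(I)=|\det(x_i^{\alpha_l})_{i,l\le j}|$.

**LEMMA C1.** *With probability $1-o(1)$, every subset $I$ of the first-frame signal dots satisfies*

$$\Delta(I)\ge e^{-C\ell|I|}. \tag{C2}$$

*Proof.* The inequality of Brudnyi and Ganzburg [20] states that $\sup_\Omega|p|\le(8/|A|)^r\sup_A|p|$ for a polynomial $p$ of degree at most $r$ and a measurable set $A\subset\Omega$. Also, the coefficients of $p$ are at most $e^{Cr}\sup_\Omega|p|$. So if one coefficient equals 1 and $x$ is uniform, then $\mathbb P(|p(x)|\le s)\le Cs^{1/r}$. It follows that $\mathbb E|p(x)|^{-1/(2r)}\le C$.

The ratio of two successive leading minors of $(x_i^{\alpha_l})$ is such a polynomial in the newest point, with $r=\sqrt{2j}$. Hence $\mathbb E\Delta(I)^{-1/(2r)}\le C^j$ for $j$ independent points, and

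$$\mathbb P\big(\Delta(I)<e^{-Mj\sqrt K}\big)\le C^je^{-M\sqrt{jK/8}}.$$

There are at most $(eK/j)^j\le e^{2\sqrt{jK}}$ subsets of size $j$. For a large constant $M$, the total failure probability is at most $Ke^{-\sqrt K}$. Finally, $\sqrt K=O(\ell)$. ∎

**LEMMA C2.** *Let $I$ be a set of $j\ge0$ points of $\Omega$, all of whose subsets satisfy (C2). The fields with $S\le\Lambda$ that take prescribed values modulo 1 on $I$ can be divided into at most*

$$\exp\big\{[(k_G-j)_++o(\ell^2)]\log n\big\} \tag{C3}$$

*classes, each of uniform diameter at most $\rho=n^{-3/2+o(1)}$ on $\Omega$.*

*Proof.* Let $N\sim8\ell^2$ be the number of monomials of degree at most $4\ell$. By dropping points we may assume $j\le N$. The fields are uniformly bounded, so fixing their actual values on $I$ costs a factor $C^j$.

By the Cauchy–Schwarz inequality and (C1), a component of the field multiplied by $e^{|x|^2/2\sigma^2}$ has the following form on $\Omega$:

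$$\sum_{l\le N}p_lx^{\alpha_l}+O(n^{-2+o(1)}),\qquad|p_l|\le C\sigma^{-|\alpha_l|}(\alpha_l!)^{-1/2}.$$

Classify the fields by the cube of side $s=n^{-3/2}$ that contains the coefficient vector. By (C1), the number of choices for the coordinates $l>j$ of both components has logarithm at most

$$\Big[\sum_{l>j}\big(3-\sqrt{2l}/\ell\big)_++o(\ell^2)\Big]\log n.$$

The summands decrease, vanish beyond $k_G$, and have average $1+o(1)$ over $l\le k_G$. So the sum is at most $(k_G-j)_++o(\ell^2)$.

Fix these choices. The prescribed values confine $p=(p_1,\dots,p_j)$ to a set $\|Vp-y\|_\infty\le CNs$, where $V=(x_i^{\alpha_l})$ and $y$ is fixed. The entries of $V$ are at most 1. Hence all cubes that meet this set lie in a set of the same form, with a larger constant. Comparing volumes bounds their number by $(CN)^j/\Delta(I)=e^{O(\ell^3)}$. Since $\ell=o(\log n)$, this factor is absorbed in (C3). ∎

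**Proof of (b).** Apply Lemma C2 with $I$ empty, and choose one field from each class. Under $Q$, the expected number of matchings of $q$ pairs that lie within $\rho$ of a given field is at most $(\pi n^2\rho^2)^q=n^{-q+o(q)}$. With $q=\lceil\beta'\ell^2\rceil$, the probability of a false alarm is at most $\exp\{(k_G-q+o(\ell^2))\log n\}=o(1)$. Under $P_v$ we have $K\ge q$, so the test reports motion.

For recovery, fix a subset of $j$ true pairs and condition on their positions. By Lemma C1, we need only consider positions that satisfy the hypothesis of Lemma C2. From each class that meets $\mathcal V$, choose a representative $g\in\mathcal V$.

Let $q=O(\ell^2)$. We claim that the other dots contain $q$ disjoint false pairs within $\rho$ of $g$ with probability at most $n^{-q+o(q)}$. There are two kinds of false pair.

First consider $q_1$ pairs that each contain a noise dot. Given all the true pairs, condition (2) for $g$ bounds the expected number of such choices by $(Cn^2\rho^2)^{q_1}=n^{-q_1+o(q_1)}$.

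Next consider $q_2$ pairs that each join dots from two different true pairs. There are at most $K^{2q_2}$ choices. Each choice defines a loopless multigraph of degree at most 2 on the true pairs. Reveal the true pairs in a fixed order. At least $q_2/2$ of them are the later endpoint of an edge. By (2) for $g$ or for $v$, each of these meets its constraint with conditional probability at most $C\rho^2$. The resulting bound is $(CK^2\rho)^{q_2}\le n^{-q_2}$.

Summing over $q_1+q_2=q$ proves the claim.

Now fix $\eta>0$ and put $q_j=\max\{K-j,\lceil\eta\ell^2\rceil\}$. A largest interpolated matching has at least $K$ pairs. If it has $j$ true pairs and at least $\eta\ell^2$ false ones, then it has at least $q_j$ false ones. Summing over the subsets of true pairs and over the classes, this has probability at most

$$o(1)+2^K\max_j\exp\big\{[(k_G-j)_+-q_j+o(\ell^2)]\log n\big\}.$$

This tends to zero, since $q_j-(k_G-j)_+\ge\min\{K-k_G,\eta\ell^2\}$. So the matching has fewer than $\eta\ell^2$ false pairs, and it therefore omits fewer than $\eta\ell^2$ true pairs. ∎

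**Proof of (a).** For a small fixed vector $\tau$, take the random field

$$v(x)=\tau e^{-|x|^2/2\sigma^2}+\sum_{l\le5\ell^2}\xi_l\,e_{\alpha_l}(x),$$

with the $\xi_l$ independent and uniform on $[-\ell^{-2},\ell^{-2}]^2$. The random sum has cost $o(1)$, and hence $C^1$ norm $o(1)$. So $S(v)\le\Lambda$ and $|\nabla v|\le1/4$. Modulo 1, the map $x+v(x)$ is at most four-to-one on $\Omega$, with Jacobian at least $9/16$. Thus $v\in\mathcal V$.

Let $I$ be a set of $j\le K$ points satisfying (C2). Condition on the $\xi_l$ with $l>j$. The joint density of the images of $I$ is then at most

$$(\ell^2/2)^{2j}\,|\det(e_{\alpha_l}(x_i))|^{-2}\le\exp\Big(\sum_{l\le j}\log\alpha_l!+Cj\ell\Big).$$

By (C1), the exponent is at most $j\big(\frac23\sqrt{2\beta}+o(1)\big)\log n$. Since $\beta<9/2$, there is a fixed $s\in(0,1)$ such that this density is at most $n^{2sj}$.

Let $p(x_1,\dots,x_K,y_1,\dots,y_K)$ be the joint density of the true pairs under the mixture, restricted to the event of Lemma C1. Its total mass is $1-o(1)$. Consider its marginal on the variables $x_i$, $i\in A$, and $y_i$, $i\in B$. Apply the preceding bound to the pairs in $A\cap B$. Given $v$, the other retained variables are independent, with densities at most 8. The marginal is therefore bounded by

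$$n^{2s|A\cap B|}\,8^{|B|}\le(8n^s)^{|A|+|B|}. \tag{C4}$$

Condition on the numbers of dots in the two frames, which we may assume are $(1+o(1))n$. Since $k$ and $K$ are $o(\sqrt n)$, the law of these two numbers is within $o(1)$ of their law under $Q$. Label the dots at random. The restricted likelihood ratio $L$ is then the average of $p$ over all ordered selections of $K$ dots from each frame.

Suppose that two selections share $a$ first-frame dots and $b$ second-frame dots. Integrating out the unshared dots and using (C4) bounds the expected product of their terms by $(8n^s)^{a+b}$. For independent random selections, $a$ and $b$ are independent, and each is dominated by a binomial variable with parameters $K$ and $2K/n$. Hence

$$\mathbb E_QL^2\le(1+16Kn^{s-1})^{2K}=1+o(1).$$

Together with $\mathbb E_QL=1-o(1)$, this proves the statement about total variation.

Finally, take $N$ distinct small values of $\tau$. The graphs of the fields $\tau e^{-|x|^2/2\sigma^2}$ over $\Omega$ are a positive distance apart, and the true pairs lie within $o(1)$ of the corresponding graph. As in the proof of Theorem 2(a), any list of at most $2k$ pairs contains on average at most $2k/N+o(k)$ true pairs under one of the $N$ mixtures. Since $N$ is arbitrary, the proof is complete. ∎
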